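# Exact interval-valued estimation at bounded mean cost for observable linear systems with random noise filling its bounds: application to switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the smallest interval that contains every state of a discrete-time linear system compatible with the measurements. We obtain (i) a recursive estimator which returns this interval exactly; (ii) for every observable system, a time-uniform exponential tail bound on the number of reals it stores and a time-uniform bound on its mean arithmetic cost per step; (iii) a counterpart for switched systems whose known switching signal regularly contains observable and reachable words. Results (ii) and (iii) assume that the noise radii are bounded above and away from zero, and that the noise is random and fills its bounds in a precise sense, as independent uniform noise does. Result (ii) needs neither stability nor controllability. It can fail for systems that are only detectable, and for noise that stays well inside its bounds.

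## 1 Introduction

When the disturbances acting on a system are known only through bounds, it is natural to estimate the state by an interval that is guaranteed to contain it. Such estimators go back to [10] and are surveyed in [8]. Since many enclosures are valid, one wants the smallest, and one wants to compute it at a cost that does not grow with time.

Bako and Andrieu [2] address both points for discrete-time linear and switched systems. They derive the tightest open-loop estimator [2, Thm. 1]. In closed loop, they characterize the tightest estimator obtainable from Luenberger observers with constant gains [2, Thm. 3]. This result has two limitations. Tightness holds only within that class. Moreover, evaluating the bounds at time $t$ requires optimizing a convolution of length $t$ over all stabilizing gains.

The tightest interval among *all* estimators is the interval hull of the set of states consistent with the data. This set is classical [17], but its complexity is an obstacle. Exact recursions propagate polytopes with no fixed bound on their size [11, 16]. Constrained zonotopes describe the set with a size linear in $t$, and are over-approximated to keep the cost bounded [15]. Over-approximation is also used in recent work on bounded-memory monitoring [9]. The closest result on forgetting that we know is that of Cong, Wang and Zhou [7]. They construct finite-window outer bounds, and they bound the distance between estimates started from different initial sets.

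We show that no approximation is needed when the system is observable and the noise fills its bounds (Assumptions 1 and 2). Our estimator returns the exact hull for every noise realization, so its output always lies inside that of [2, Thm. 3]. It can be narrower by a factor of order $t$. Randomness is used only to bound the cost. Our main result, Theorem 2, states that the number $N(t)$ of stored reals satisfies
$$\sup_{t}\ \mathbb P\big(N(t)>u\big)\le Ke^{-\gamma u},$$
and that the mean number of arithmetic operations per step is bounded. We know of no earlier time-uniform cost bound for exact estimation of general observable systems with both process and measurement noise.

The proof has two parts. First, certain short noise patterns decouple the past from the future exactly, up to the uncontrollable part of the state. Second, only a few of the resulting blocks of data remain relevant to that part.

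Several ingredients have antecedents. Noise that approaches its bounds is a standard hypothesis in set-membership identification [1]. Our decoupling patterns resemble coalescence in exact sampling [14] and barriers for the Viterbi algorithm [12], and they are built from parity relations [6]. The second part is analogous to the bound on the mean number of vertices of the zero cell of a Poisson hyperplane tessellation [5, Ch. 10].

**Outline.** Section 2 states the problem and collects some tools. Section 3 constructs the estimator and Section 4 bounds its cost. Section 5 treats switched systems. Section 6 gives examples, and Section 7 concludes.

**Notations.** Absolute values and inequalities between vectors are entrywise. We write $\|\cdot\|$ for the maximum norm and $b_+=\max(b,0)$. Sums of sets are Minkowski sums, and $[-g,g]$ is the segment joining $-g$ to $g$. The letters $K$ and $\gamma$ denote positive constants that may change from line to line. They depend only on the system matrices and on the constants in Assumptions 1 and 2.

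## 2 Preliminaries

### 2.1 The estimation problem

Consider the system
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$. The initial state lies in a known interval $X_0$. The noise $\nu(t)=(w(t),v(t))\in\mathbb R^m$ satisfies
$$|\nu(t)-c(t)|\le p(t),\tag{2}$$
where $c=(c_w,c_v)$ and $p=(p_w,p_v)$. The *data* received at time $t$ are $y(t)$, $c(t)$ and $p(t)$. They are always supposed to come from a trajectory of (1)–(2), called the true trajectory.

**Definition 1.** A *consistent path* on $[t_0,t_1]$ is a sequence of states at times $t_0,\dots,t_1$ which satisfies (1)–(2) for $t_0\le t<t_1$, with the measured outputs and some noise values. The set $X(t)$ consists of the end points $x$ of consistent paths on $[0,t]$ that start in $X_0$ and satisfy
$$|y(t)-Cx-c_v(t)|\le p_v(t).\tag{3}$$
An estimator is *exact* if, at every time $t$, it returns the smallest interval containing $X(t)$.

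Every point of $X(t)$ could be the true state. Hence the output of an exact estimator is contained in that of any interval-valued estimator in the sense of [2, Def. 1]. In particular, it inherits the boundedness properties of the estimators in [2].

The following assumptions are used only in the cost bounds.

**Assumption 1.** The radii $p(t)$ are deterministic, with entries in $[\underline p,\overline p]$, where $\underline p>0$.

Exactly known inputs can be accommodated by first subtracting their response.

Let $\omega_i(t)=(\nu_i(t)-c_i(t))/p_i(t)$, and let $\mathcal F_t$ be the $\sigma$-field generated by $x(0),\omega(0),\dots,\omega(t-1)$. Fix $\alpha>0$. Let $\lambda$ be the probability law on $[-1,1]^m$ with density proportional to $\prod_i(1-|\omega_i|)^{\alpha-1}$.

**Assumption 2.** There is $\beta>0$ such that, for all $t$, the conditional law of $\omega(t)$ given $\mathcal F_t$ is

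- (a) at least $\beta\lambda$;
- (b) at most $\beta^{-1}\lambda$.

This covers uniform and truncated Gaussian noise ($\alpha=1$) and triangular noise ($\alpha=2$). Independence is not required. By successive conditioning, the law of $q$ consecutive samples given their past lies between $\beta^q\lambda^{\otimes q}$ and $\beta^{-q}\lambda^{\otimes q}$.

### 2.2 Preliminary material on deviations

A *deviation* on $[t_0,t_1]$ is a pair $(\xi,e)$, with $e=(e_w,e_v)$, such that
$$\xi(t+1)=A\xi(t)+Be_w(t),\qquad C\xi(t)+e_v(t)=0,\qquad t_0\le t<t_1 .$$
The *slacks* of the true noise are $s_i^\pm(t)=p_i(t)(1\mp\omega_i(t))\ge0$. A deviation is *admissible* if $-s^-\le e\le s^+$. The consistent paths are exactly the sums of the true trajectory and an admissible deviation.

We view $e$ and $s^\pm$ as vectors whose index specifies both a time and a component. For a vector $\mu$ of the same size, put
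$$S(\mu)=\max_{-s^-\le e\le s^+}\mu^\top e=\sum_{i:\mu_i\ne0}|\mu_i|\,s_i^{\operatorname{sgn}\mu_i},\qquad r(\mu)=\alpha\cdot\#\{i:\mu_i\neq0\}.$$

**Lemma 1.** Let Assumptions 1 and 2 hold. Fix $\mu\ne0$ and $b_0>0$, and evaluate $S(\mu)$ on a time interval starting at $t_0$. Then
$$\mathbb P\big(S(\mu)<b\mid\mathcal F_{t_0}\big)\le Kb^{r(\mu)}\quad(b\ge0),\qquad
\mathbb P\big(S(\mu)<b\mid\mathcal F_{t_0}\big)\ge\gamma b^{r(\mu)}\quad(0\le b\le b_0).$$
Here the constants also depend on $\mu$ and $b_0$, but not on $t_0$.

*Proof.* The event implies that each slack occurring in $S(\mu)$ is less than $b/|\mu_i|$. It holds if each of them is less than $b/\|\mu\|_1$. Under products of $\lambda$ the coordinates are independent, and $\lambda(1\mp\omega_i<\varepsilon)=\varepsilon^\alpha/2$ for $0\le\varepsilon\le1$. Both bounds follow. ∎

Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $d=n-\dim\mathcal R$. Choose a surjective map $Q:\mathbb R^n\to\mathbb R^d$ with kernel $\mathcal R$. Then $QB=0$ and $QA=JQ$ for some matrix $J$. Every path and every deviation therefore evolves according to $J$ after projection by $Q$.

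*We may assume that $J$ is invertible.* Indeed, from time $n$ on, every trajectory lies in the $A$-invariant subspace $\mathcal R+\operatorname{Im}A^n$. Restricting (1) to this subspace preserves observability. It replaces $J$ by its restriction to $\operatorname{Im}J^n$, which is invertible. We then take $n$ as the initial time. The new initial set is a polytope described by a fixed number of variables and linear constraints, and this is the only property of $X_0$ used below.

Every path now has a unique *parameter* $\theta\in\mathbb R^d$, defined by $Qx(t)=J^t\theta$. The same applies to deviations.

**Lemma 2.** If $Q\xi_1=J^nQ\xi_0$, there is a deviation going from $\xi_0$ to $\xi_1$ in $n$ steps with $\|e\|\le K(\|\xi_0\|+\|\xi_1\|)$.

*Proof.* We have $\xi_1-A^n\xi_0\in\mathcal R$. Obtain $e_w$ by applying the pseudo-inverse of the reachability matrix to this vector, and set $e_v=-C\xi$. ∎

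### 2.3 Tools from linear programming

We use two published results.

- **Hoffman's bound** [4]. For each matrix $M$ there is a constant $H$ such that every nonempty set $\{u:Mu\le b\}$ contains a point of norm at most $H\|(-b)_+\|$.
- **Subexponential linear programming** [13]. A linear program (LP) with at most $N\ge2$ variables and constraints can be solved exactly by a randomized algorithm whose expected number of arithmetic operations is $\exp(O(\sqrt{N\log N}))$.

The next lemma is a version of the bounding-box construction in [3].

**Lemma 3.** Let $U\subset\mathbb R^d$ be a nonempty polytope. By solving $2d+1$ LPs over $U$, one can find a set $\Sigma=\theta_0+\sum_{i=1}^d[-g_i,g_i]$ such that
$$U\subseteq\Sigma\subseteq U+2^d(U-U).$$

*Proof.* Find $\theta_0\in U$ and translate it to $0$. Let $g_1$ be the difference between a maximizer and a minimizer of the first coordinate on $U$. Let $P$ be the projection along $g_1$ onto the hyperplane where that coordinate vanishes. If the coordinate is constant on $U$, take $g_1=0$ and $P=I$ instead.

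The map $P$ moves each point of $U-U\supseteq U$ by an element of $[-g_1,g_1]$. Hence
$$U\subseteq PU+[-g_1,g_1],\qquad PU-PU\subseteq2(U-U).$$
Repeat with $PU$ and the next coordinate. This gives $U\subseteq\Sigma$ with $g_i\in2^{i-1}(U-U)$. ∎

## 3 An exact closed-loop estimator for LTI systems

### 3.1 Separating the past from the future

**Definition 2.** An interval $[t_0,t_1]$ is a *separator* if, for any consistent paths $x,x'$ on it with the same parameter, there is a consistent path from $x(t_0)$ to $x'(t_1)$.

An interval that contains a separator is itself a separator. The property depends only on the data of the interval, and it is an inclusion between two projected polyhedra. For intervals of fixed length, Fourier–Motzkin elimination decides it in a bounded number of operations.

**Lemma 4.** Let $(A,C)$ be observable, and let Assumptions 1 and 2(a) hold. There is $\kappa\in(0,1)$ such that, for all $t$,
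$$\mathbb P\big([t,t+5n]\text{ is a separator}\mid\mathcal F_t\big)\ge\kappa .$$
It suffices that Assumption 2(a) hold on a cube $[-\rho_0,\rho_0]^m$, where $\rho_0<1$ depends only on the system, $\underline p$ and $\overline p$.

*Proof.* **Step 1: free indices.** Let $E$ be the linear space of the noise parts $e$ of deviations on $[0,2n]$. By observability, $e$ determines $\xi$ linearly, so $\max_k\|\xi(k)\|\le K\|e\|$.

Call an index $i$ *free* if the $i$-th unit vector belongs to $E$. Call it *early* if its time is less than $n$, and *late* otherwise. The deviation associated with a free early index has no noise during the last $n$ steps. Observability gives $\xi(n)=0$, and hence $\xi(2n)=0$. The deviation associated with a free late index has no noise during the first $n$ steps, so it has $\xi(0)=0$.

**Step 2: pinning.** The $i$-th coordinate vanishes on $E^\perp$ exactly when $i$ is free. A real vector space is not a finite union of proper subspaces. We can therefore choose $\mu\in E^\perp$ whose support is the set of non-free indices.

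Say that an interval of length $2n$ is *$\eta$-pinned* if $s_i^{\operatorname{sgn}\mu_i}\le\eta$ for all non-free $i$. On such an interval, an admissible deviation satisfies $\mu_ie_i\le|\mu_i|\eta$ and $\sum_i\mu_ie_i=0$. Thus $|\mu_ie_i|\le\|\mu\|_1\eta$, and all its non-free entries are at most $K\eta$ in absolute value.

Setting free entries of $e$ to zero preserves both admissibility and membership in $E$. By Step 1, this gives two operations on admissible deviations:

- Removing the free late entries keeps the initial state and makes the final state of norm at most $K\eta$.
- Removing the free early entries keeps the final state and makes the initial state of norm at most $K\eta$.

Both operations keep the parameter, because $J$ is invertible.

**Step 3: splicing.** Suppose that $[t,t+2n]$ and $[t+3n,t+5n]$ are $\eta$-pinned, and that all slacks of the $n$ steps between them are at least $\underline p/2$. Take two admissible deviations on $[t,t+5n]$ with the same parameter.

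Apply the first operation to the first deviation on $[t,t+2n]$. Apply the second operation to the second deviation on $[t+3n,t+5n]$. Lemma 2 joins the two pieces with $\|e\|\le K\eta$. Fix $\eta\in(0,\overline p]$ with $K\eta\le\underline p/2$. The joining piece is then admissible, so $[t,t+5n]$ is a separator.

**Step 4: probability.** The conditions of Step 3 hold if
$$1-\operatorname{sgn}(\mu_i)\,\omega_i\in\big[\eta/(2\overline p),\ \eta/\overline p\big]$$
for the non-free indices of the two outer intervals, and $|\omega_i|\le1/2$ for all other indices. This is a fixed box of positive volume, whose coordinates are bounded by $\rho_0=1-\eta/(2\overline p)$. Assumption 2(a) gives the claim. ∎

### 3.2 The estimator

Put $\ell=5mn^2$, and call $[j\ell,(j+1)\ell]$ the $j$-th *slot*. The estimator stores *blocks*. A block is a time interval, together with its data and the power of $J$ corresponding to its starting time.

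For a block $\mathcal B$, let $U(\mathcal B)$ be the polyhedron of parameters of consistent paths on $\mathcal B$. For the *initial block*, with which the estimator starts, the paths must also begin in $X_0$. These polyhedra are never computed explicitly. Optimizing over an intersection of them is an LP whose size is proportional to the total length of the blocks involved.

One block is *current* and the others are *closed*. At time $t$ the estimator does the following.

1. Extend the current block up to time $t$.
2. If a slot ends at $t$ and is a separator, close the current block. Open a new current block consisting of a copy of that slot.
3. If a slot ends at $t$, examine in turn each closed block $\mathcal B$ other than the initial one. Let $U'$ be the intersection of the polyhedra of the other stored blocks, and apply Lemma 3 to $U'$. Delete $\mathcal B$ if the $2^d$ points $\theta_0\pm g_1\pm\dots\pm g_d$ all belong to $U(\mathcal B)$.
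4. Consider consistent paths on the stored blocks that have a common parameter and whose state at time $t$ satisfies (3). Return the minimum and maximum of each coordinate of that state.

The set $U'$ in step 3 is bounded because the initial block is kept. It is nonempty because it contains the true parameter. The estimator needs no knowledge of the noise law.

**Theorem 1.** For every system (1) and every noise sequence satisfying (2), the estimator is exact.

*Proof.* First ignore step 3. A consistent path on $[0,t]$ starting in $X_0$ restricts to paths on all blocks with a common parameter.

Conversely, suppose that such paths on the blocks are given. Consecutive blocks overlap in a separator. Applying Definition 2 at each overlap, from left to right, gives a consistent path on $[0,t]$. It starts in $X_0$, has the same parameter, and ends at the same point as the path on the current block. Hence step 4 optimizes over $X(t)$.

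A block is deleted only if its polyhedron contains the intersection of the other stored polyhedra. Steps 1 and 2 can only shrink the intersection of the stored polyhedra. By induction, this intersection is always the same as if nothing had been deleted. So step 3 does not affect the output. ∎

## 4 Cost of the exact estimator

Let $N(t)$ be the number of reals stored after time step $t$. It is at most a constant multiple of one plus the total length of the stored blocks.

**Theorem 2.** Let $(A,C)$ be observable, and let Assumptions 1 and 2 hold. Then:

1. $\mathbb P(N(t)>u)\le Ke^{-\gamma u}$ for all $t$ and all $u\ge0$.
2. $N(t)=O(\log t)$ almost surely.
3. If the LPs are solved by the algorithm of [13], the expected number of arithmetic operations at time $t$ is at most $K$.

The constants $K$ and $\gamma$ do not depend on $X_0$ or on the centers $c(t)$.

When $d=0$, step 3 deletes every block it examines, and the tail bound follows from Lemma 4. When $d\ge1$, arbitrarily old blocks may remain relevant, for instance if the state contains a constant bias. We must show that there are few of them.

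We assume $d\geq1$ in the next two subsections. Throughout this section we translate the parameter space so that the true parameter is $0$. Parameters of consistent paths then become parameters of admissible deviations.

### 4.1 A local description of the constraints

Write $z_j(\theta)=J^{j\ell}\theta$. Let $V_j$ be the set of parameters of admissible deviations on the union of slots $j$ and $j+1$. Let $S_j(\mu)$ be the quantity $S(\mu)$ on that interval.

**Lemma 5.** There is a finite set $\mathcal P=-\mathcal P$ of pairs $(\mu,a)$ with $\mu\ne0$, depending only on the system, such that
$$V_j=\big\{\theta:\ a^\top z_j(\theta)\le S_j(\mu)\ \text{ for all }(\mu,a)\in\mathcal P\big\}.\tag{4}$$
Moreover, the even function $f(z)=\sum_{(\mu,a)\in\mathcal P}(a^\top z)_+^{\,r(\mu)}$ tends to infinity with $\|z\|$ and satisfies
$$f(z)\ge\min(1,\|z\|)^{\alpha mn}.\tag{5}$$

*Proof.* The pairs $(e,Q\xi(0))$ arising from deviations on $[0,2\ell]$ form a subspace $G$. We have $\theta\in V_j$ exactly when $G$ meets the compact convex set
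$$\{e:-s^-\le e\le s^+\}\times\{z_j(\theta)\}.$$
Let $\mathcal L$ be the space of pairs $(\mu,a)$ such that $\mu^\top e=a^\top z$ for all $(e,z)\in G$. By the separation theorem, (4) holds with $\mathcal L$ in place of $\mathcal P$.

On each orthant for $\mu$, the function $S_j$ is linear. It therefore suffices to keep finitely many generators of each cone obtained by restricting $\mathcal L$ to such an orthant. These cones do not depend on $j$ or on the slacks. Since $Q\xi(0)$ is arbitrary, $\mu=0$ forces $a=0$, and this pair can be dropped.

By observability, $\xi(0)$ is a linear function of the first $mn$ entries of $e$. Hence, for each coordinate vector $a$, there is a pair $(\mu,a)\in\mathcal L$ with $r(\mu)\le\alpha mn$. Add these pairs, and close the set under change of sign. The properties of $f$ follow. ∎

Divide the beginning of slot $j$ into $mn$ consecutive groups of $n$ steps. Given a constant $\Lambda$, say that $\theta$ raises an *alarm at $j$* if at least one of the following holds:

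- $\theta\notin V_j$;
- each of the $mn$ groups contains a slack smaller than $\Lambda\|z_j(\theta)\|$.

This event depends only on the noise in slots $j$ and $j+1$.

**Lemma 6.** For a suitable $\Lambda$, depending only on the system, the following hold.

1. Let $\mathcal B$ be a closed non-initial block made of slots $j_0,\dots,j_1$. If $\theta\notin U(\mathcal B)$, then $\theta$ raises an alarm at some $j$ with $j_0\le j<j_1$.
2. For deterministic $\theta$, the conditional probability of an alarm at $j$ given $\mathcal F_{j\ell}$ is at most $Kf(z_j(\theta))$.

*Proof.* Note that $j_1>j_0$. Suppose that there is no alarm, and write $z_j=z_j(\theta)$. For $j_0\le j<j_1$, the admissible deviations on slots $j,j+1$ with parameter $\theta$ form a nonempty polyhedron.

The constraint matrix of this polyhedron is fixed. All its right-hand sides are nonnegative, except possibly those expressing $Q\xi(j\ell)=z_j$. By Hoffman's bound, it contains a deviation $\xi^j$ of norm at most $H\|z_j\|$.

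For $j_0<j<j_1$, both $\xi^{j-1}$ and $\xi^j$ are defined on slot $j$. Both have norm at most $K\|z_j\|$, since $z_{j-1}=J^{-\ell}z_j$. By Lemma 2, we can pass from the first to the second during any of the groups, using noise of norm at most $K'\|z_j\|$. The constant $K'$ does not involve $\Lambda$, so we may take $\Lambda=K'$.

Since there is no alarm at $j$, some group has all its slacks at least $\Lambda\|z_j\|$. The transition is admissible on that group. Joining the pieces gives $\theta\in U(\mathcal B)$, which proves the first statement.

By (4) and Lemma 1, the event $\theta\notin V_j$ has conditional probability at most $Kf(z_j)$. Given its past, each group contains a small slack with probability at most $K\|z_j\|^\alpha$. The second kind of alarm therefore has probability at most $K\min(1,\|z_j\|)^{\alpha mn}$. Inequality (5) completes the proof. ∎

### 4.2 Locating the feasible parameters

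The function $f$ also bounds from below the probability that a parameter is excluded. This confines the feasible parameters to a region in which few alarms are expected. For $T\ge2$, put
$$F(\theta)=\sum_{j=0}^{T-2}f(z_j(\theta)),\qquad V=\bigcap_{j=0}^{T-2}V_j .$$

**Lemma 7.** For all $T\ge2$ and $u\ge1$, there is a deterministic parallelotope $\Pi=-\Pi$ with nonempty interior such that
$$F\le Ku\ \text{ on }\ 2^{d+2}\Pi,\qquad \mathbb P(V\not\subseteq\Pi)\le Ke^{-\gamma u}.$$
The constants do not depend on $T$ or $u$.

*Proof.* The set $\{F\le u\}$ is compact and contains a neighborhood of $0$. Choose points $\theta_1,\dots,\theta_d$ in it that maximize $|\det(\theta_1,\dots,\theta_d)|$, and put $\Pi=\sum_i[-\theta_i,\theta_i]$. Cramer's rule gives $\{F\le u\}\subseteq\Pi$. By continuity, $F\ge u$ on $\partial\Pi$.

Index the terms of $F$ by $\iota=(j,\mu,a)$. Write
$$g_\iota(\theta)=a^\top z_j(\theta),\qquad \bar g_\iota=\max_\Pi g_\iota=\sum_{i=1}^d|g_\iota(\theta_i)|,\qquad r_\iota=r(\mu).$$
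All the exponents $r_\iota$ lie in $[\alpha,D]$, where $D=2\alpha m\ell$. Since $\mathcal P=-\mathcal P$,
$$\sum_\iota\bar g_\iota^{\,r_\iota}\le d^D\sum_{i=1}^d2F(\theta_i)\le K_1u,\qquad K_1=2d^{D+1}.\tag{6}$$
Thus $F\le2^{(d+2)D}K_1u$ on $2^{d+2}\Pi$, which is the first claim.

Let $b_0=2\overline p\max_{\mathcal P}\|\mu\|_1$. By (4), $V$ always lies in the deterministic set
$$\mathcal D=\{\theta:g_\iota(\theta)\le b_0\text{ for all }\iota\}.$$
Define $\delta\in(0,1)$ by $\delta^\alpha K_1=2^{-D-1}$. By the usual volume argument, $\mathcal D\cap\partial\Pi$ is covered by at most $(1+2/\delta)^d$ sets $\theta^*+\delta\Pi$ with $\theta^*\in\mathcal D\cap\partial\Pi$.

Fix one center $\theta^*$, and put $b_\iota=(g_\iota(\theta^*)-\delta\bar g_\iota)_+\le b_0$. Using (6),
$$u\le F(\theta^*)\le\sum_\iota(b_\iota+\delta\bar g_\iota)^{r_\iota}\le2^D\Big(\sum_\iota b_\iota^{r_\iota}+\delta^\alpha K_1u\Big).$$
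Hence $\sum_\iota b_\iota^{r_\iota}\ge2^{-D-1}u$.

If $S_j(\mu)<b_\iota$ for some $\iota=(j,\mu,a)$, then (4) shows that $V$ misses $\theta^*+\delta\Pi$. Select one pair $(\mu,a)$ and one parity of $j$ that together carry at least a fraction $1/(2|\mathcal P|)$ of $\sum_\iota b_\iota^{r_\iota}$. The selected events concern disjoint sets of noise samples. By Lemma 1 and successive conditioning, the probability that none of them occurs is at most
$$\prod_{\iota\text{ selected}}\big(1-\gamma b_\iota^{r_\iota}\big)\le e^{-\gamma'u}.$$

A union bound over the centers shows that $V$ misses $\partial\Pi$ with probability at least $1-Ke^{-\gamma u}$. Since $V$ is convex and contains $0$, it then lies in $\Pi$. ∎

### 4.3 Proof of Theorem 2

Let $T=\lfloor t/\ell\rfloor$. We may assume $T\ge2$. By Lemma 4, each slot is a separator with conditional probability at least $\kappa$. The lengths of the initial and current blocks therefore have exponential tails, uniformly in $t$. It remains to treat the other blocks that survive step 3 at time $T\ell$, in the case $d\ge1$.

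**Surviving blocks contain alarms.** Fix $u\ge1$, take $\Pi$ from Lemma 7, and put $\Pi'=2^{d+2}\Pi$. Suppose that $V\subseteq\Pi$.

By the proof of Theorem 1, every point in the intersection of the stored polyhedra is the parameter of a consistent path on $[0,T\ell]$. This intersection is therefore contained in $V$, and hence in $\Pi$.

Consider a block $\mathcal B$ examined in step 3 with $\Pi'\subseteq U(\mathcal B)$. The corresponding set $U'$ is convex and contains $0$, and $U'\cap\Pi'\subseteq\Pi$. Since $\Pi$ lies in the interior of $\Pi'$, it follows that $U'\subseteq\Pi$. Lemma 3 then gives
$$\Sigma\subseteq(1+2^{d+1})\Pi\subseteq\Pi'\subseteq U(\mathcal B),$$
so $\mathcal B$ is deleted.

Thus the polyhedron of every surviving block misses a vertex of $\Pi'$. Let $\mathcal A_j$ be the event that some vertex of $\Pi'$ raises an alarm at $j$. By Lemma 6, every surviving block contains slots $j,j+1$ for which $\mathcal A_j$ occurs. By Lemmas 6 and 7, there are deterministic numbers $\phi_j$ such that
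$$\mathbb P(\mathcal A_j\mid\mathcal F_{j\ell})\le\phi_j,\qquad\sum_{j=0}^{T-2}\phi_j\le Ku.\tag{7}$$

**Total length of the blocks containing alarms.** In this step we do not condition on $V\subseteq\Pi$. For a range of slots $I=\{j_0,\dots,j_1\}\subseteq\{0,\dots,T-1\}$ and $j_0\le j<j_1$, let $\mathcal E(I,j)$ be the event that $\mathcal A_j$ occurs and no slot strictly between $j_0$ and $j_1$ is a separator. Ignoring the separator condition on slots $j$ and $j+1$, we get
$$\mathbb P\big(\mathcal E(I,j)\mid\mathcal F_{j_0\ell}\big)\le\phi_j(1-\kappa)^{|I|-4}.$$

Number all the closed non-initial blocks chronologically, including the deleted ones. Blocks with even numbers have no slot in common. Let $W$ be the total number of slots in the even-numbered blocks that contain slots $j,j+1$ for which $\mathcal A_j$ occurs. Choose $\tau>0$ with $e^\tau(1-\kappa)<1$. Then
$$e^{\tau W}\le\sum_{\mathcal G}\ \prod_{(I,j)\in\mathcal G}e^{\tau|I|}\,\mathbf 1_{\mathcal E(I,j)},$$
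where $\mathcal G$ runs over all families of pairs $(I,j)$ with disjoint ranges, including the empty family. Indeed, the blocks counted by $W$ provide one such family.

At most $q$ ranges of size $q$ contain a given slot. Successive conditioning and (7) give
$$\mathbb E\,e^{\tau W}\le\prod_{(I,j)}\Big(1+e^{\tau|I|}\phi_j(1-\kappa)^{|I|-4}\Big)\le\exp\Big(\sum_j\phi_j\sum_{q\ge2}q\,e^{\tau q}(1-\kappa)^{q-4}\Big)\le e^{Ku}.$$
By Markov's inequality, $\mathbb P(W>(K+1)u/\tau)\le e^{-u}$. The same argument applies to the odd-numbered blocks.

**Conclusion.** Combining these bounds with Lemma 7 gives $\mathbb P(N(t)>Ku)\le Ke^{-\gamma u}$ for $u\ge1$. This is statement 1 after rescaling $u$. Statement 2 follows from the Borel–Cantelli lemma.

At time $t$, the estimator performs at most one separator test of fixed size. It also solves at most $N'$ LPs of size at most $N'$, where $N'=K(2+N(t-1))$. Given the data, the expected cost is at most $\exp(K\sqrt{N'\log N'})$. By statement 1, the expectation of this quantity is bounded uniformly in $t$. This proves statement 3. ∎

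**Remark 1.** Theorem 2 counts real numbers and exact arithmetic operations. It makes no claim about bit complexity. Its constants can be very large, because $\kappa$ is obtained from a single noise pattern. The estimator itself uses every slot that is a separator.

## 5 Application to switched systems

Consider now
$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}w(t),\qquad y(t)=C_{\sigma(t)}x(t)+v(t),\tag{8}$$
with finitely many modes. As in [2], the mode $\sigma(t)$ is known at time $t$. We treat $\sigma$ as a fixed sequence. Definition 1 carries over unchanged.

Fix an integer $h\geq1$. A word of $h$ modes is *regular* if its observability and reachability matrices both have rank $n$. Slots now have length $5h$, and a slot is regular if its five consecutive words are regular.

Separators are defined as in Definition 2, without any condition on parameters. The estimator keeps the data from the beginning of the last slot that was a separator. It returns the hull of the end points, satisfying (3), of consistent paths on this window. Until the first separator it keeps $X_0$ and all the data.

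**Theorem 3.** This estimator is exact for every switching signal and every noise sequence satisfying (2).

Under Assumptions 1 and 2(a), there is $\kappa\in(0,1)$, depending on $h$ but not on $\sigma$, with the following property. If $[t-q,t]$ contains $k$ regular slots, then the probability that the estimator retains, at time $t$, any datum older than $t-q$ is at most $(1-\kappa)^k$.

It suffices that Assumption 2(a) hold on a cube $[-\rho_0,\rho_0]^m$, where $\rho_0<1$ depends only on the modes, $h$, $\underline p$ and $\overline p$.

*Proof.* Suppose that the window begins with a separator. Any consistent path on the window can be spliced to the true trajectory across that separator, without changing its end point. Conversely, any consistent path on $[0,t]$ restricts to the window. This proves exactness.

On a regular slot, repeat the proof of Lemma 4 with $h$ in place of $n$ and with $Q=0$. Steps 1 and 2 use only the observability of the first two and the last two words, with a separate vector $\mu$ for each outer interval. Step 3 uses the reachability of the middle word in place of Lemma 2.

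There are finitely many words, so the constants can be chosen uniformly. Each regular slot is therefore a separator with conditional probability at least $\kappa$. Successive conditioning gives the bound. ∎

The three conclusions of Theorem 2 therefore hold for (8) in each of the following cases, with no need for Assumption 2(b).

- **Every slot is regular.** This holds with $h=2n$ if all modes are observable and reachable, all $A_i$ are invertible, and the dwell time is at least $n$. Indeed, each word then contains $n$ consecutive equal modes.
- **The modes are drawn at random.** Suppose they are i.i.d., each with positive probability, and independent of $x(0)$ and $\omega$. If one regular word exists, the slots are regular independently with a fixed positive probability. Individual modes may be unobservable or unreachable.

**Remark 2.** In the setting of Theorem 3, exact estimators started from two intervals containing $x(0)$ *coincide* after the first separator. Under its stronger hypotheses, the theorem thus replaces the bounded gap of [7] by a gap that vanishes in finite time.

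## 6 Examples

### 6.1 Comparison with the best constant-gain estimator

Let $x(t+1)=x(t)$ and $y(t)=x(t)+v(t)$, with $x(0)=0$ and $X_0=[-1,1]$. Let the $v(t)$ be independent and uniform on their interval $[-1,1]$. Theorem 2 applies. Since
$$X(t)\subseteq\big[\max_{k\le t}v(k)-1,\ \min_{k\le t}v(k)+1\big],$$
the exact interval has mean width at most $4/(t+2)$.

The stabilizing gains are $L\in(0,2)$. Put $\rho=|1-L|$ and
$$b_i=1-|v(t-1-i)|,\qquad \bar b_t=\min_{1\le j\le t}\frac1j\sum_{i<j}b_i .$$
Since $L\ge1-\rho$, the upper bound associated with $L$ in [2, Thm. 3] satisfies
$$\rho^t+L\sum_{i<t}\big((1-L)^iv(t-1-i)+\rho^i\big)\ \ge\ \rho^t+(1-\rho)\sum_{i<t}\rho^ib_i\ \ge\ \bar b_t .$$
The last step uses summation by parts and $\bar b_t\le1$. Similarly, the lower bound is at most $-\bar b_t$.

By the strong law of large numbers, the infimum of the running averages of i.i.d. uniform variables on $[0,1]$ is almost surely positive. Hence $\inf_t\mathbb E\,\bar b_t>0$. Even after optimization over all gains, the mean width in [2, Thm. 3] exceeds the exact one by a factor of order $t$.

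### 6.2 The role of the assumptions

Let $A$ be one half of the planar rotation through an angle $\varphi$, with $\varphi/\pi$ irrational. Take
$$B=(1,0)^\top,\qquad X_0=\{0\},\qquad c=0,\qquad p_w(t)\in[1,2],\qquad p_v=(16,16)^\top .$$
Consider two cases.

- **(a)** $C=0$. The system is detectable but not observable.
- **(b)** $C=I$, and the true noise satisfies $|w|\le1$ and $\|v\|\le8$. The system is observable and reachable, but the noise stays away from its bounds.

**Proposition 1.** In either case, fix a measurement sequence and a time $T$. Any deterministic exact estimator that uses finitely many arithmetic operations and comparisons per step stores at least $T$ reals at time $T$, for almost every $(p_w(0),\dots,p_w(T-1))\in[1,2]^T$.

*Proof.* Every trajectory allowed by the bounds satisfies $\|x\|_2\le4$. In both cases the measurements therefore exclude no trajectory. The exact radius of the first coordinate is
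$$\sum_{k<t}2^{-(t-1-k)}\,\big|\cos((t-1-k)\varphi)\big|\,p_w(k).$$

Suppose that two radius sequences agree from time $T$ on and lead to the same memory content at time $T$. All later outputs then agree. Since the multiples of $\varphi$ are dense modulo $2\pi$, the differences $\Delta_k$ of the radii satisfy
$$\sum_{k<T}2^k\Delta_k\,|\cos(\psi-k\varphi)|=0\qquad\text{for all }\psi .$$
The functions $|\cos(\psi-k\varphi)|$ have pairwise disjoint sets of nondifferentiability points. Hence every $\Delta_k$ is zero, and the memory content is an injective function of the first $T$ radii.

The computation paths partition $[1,2]^T$ into countably many semialgebraic sets, on each of which the stored reals are rational functions. The sets with empty interior have measure zero. On each of the others, invariance of domain forces at least $T$ stored reals. ∎

Finally, take $C=I$ and independent uniform noise on the full intervals. With probability at least $4^{-q}$, the last $q\le t$ measurements exclude nothing. The polygon $X(t)$ then has $q$ pairwise nonparallel segments as Minkowski summands, so it has at least $2q$ edges when $q\geq2$. Thus, under the hypotheses of Theorem 2, the tail of the number of edges of $X(t)$ need not decay faster than exponentially.

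## 7 Conclusion

For observable linear systems satisfying Assumptions 1 and 2, the tightest interval among all estimators can be computed exactly, with mean memory and mean arithmetic cost per step bounded uniformly in time. The same holds for switched systems under the conditions of Section 5. In general, observability cannot be weakened to detectability, and the noise cannot be allowed to stay far from its bounds. Obtaining realistic constants and analyzing a finite-precision implementation remain open.
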